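\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\STr}{STr}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Loop}{Loop}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Harm}{Harm}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\HN}{\mathcal H_N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
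\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\sB}{\mathscr B}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fc}{\mathfrak c}
\newcommand{\PU}{\mathrm{PU}(N)}
\newcommand{\hc}{\mathrm{h.c.}}

\begin{document}

\title[Functional renormalization with broken unitary symmetry]{The algebra of functional renormalization for\\ random multi-matrices with symmetry-breaking regulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For ensembles of $n$ Hermitian matrices with multi-trace interactions, P\'erez-S\'anchez derived the algebra in which Wetterich's equation is expanded. His theorem assumes that the expansion splits into regulator-dependent numbers times $\mathrm U(N)$-invariants. We show that, as an identity, this splitting holds only for scalar regulators, and we remove the assumption. Let $n\ge2$, fix the matrix size $N\ge3$, and let $R$ be any regulator interpolating between zero and infinity, with stabilizer $G_R\subset\PU$. The graded linear spaces of polynomials that contain the multi-traces and are closed under the flow are, up to linear terms, exactly the rings of invariants of the closed subgroups of $G_R$. Thus every operator allowed by $G_R$ is needed to close the flow. The algebra of functional renormalization is the algebra of $G_R$-covariants. The Hessians generate it up to one fixed multi-trace denominator, and its product is the only binary operation that reproduces the one-loop amplitudes. For monotone entrywise regulators we present this algebra by four multiplication rules on an enlarged alphabet, and we also determine the smallest closed space for $n=1$.
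\end{abstract}

\maketitle

\section{Introduction and motivation}\label{sec:intro}

Functional renormalization follows an effective action $\Gamma_t$ while an infrared regulator $R_t$ is gradually removed. The evolution is given by Wetterich's equation \cite{Wet},
\begin{equation}\label{eq:W}
\partial_t\Gamma_t=\frac12\STr\Big(\frac{\partial_tR_t}{\Hess\Gamma_t+R_t}\Big),
\end{equation}
and in practice its right-hand side is expanded in powers of the Hessian of the interaction $\Gamma^{\rm int}$. For ensembles of $n$ Hermitian matrices, P\'erez-S\'anchez \cite{PS1,PS2} identified an algebra in which these powers are taken and named it the \emph{algebra of functional renormalization}. It consists of $n\times n$ matrices whose entries are combinations of symbols $U\otimes W$ and $U\boxtimes W$, with $U,W$ words in the random matrices, multiplied according to
\begin{equation}\label{eq:rules}
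\begin{aligned}
(U\otimes W)\star(P\otimes Q)&=PU\otimes WQ,&\qquad (U\boxtimes W)\star(P\otimes Q)&=U\boxtimes PWQ,\\
(U\otimes W)\star(P\boxtimes Q)&=WPU\boxtimes Q,&\qquad (U\boxtimes W)\star(P\boxtimes Q)&=\Tr(WP)\,U\boxtimes Q.
\end{aligned}
\end{equation}
The main theorem of \cite{PS2} deduces these rules from the one-loop structure of \eqref{eq:W}. It assumes that there are numbers $h_k$, depending on the regulator, such that
\begin{equation}\label{eq:split}
\STr\Big(\frac{\partial_tR_t}{\Hess\Gamma_t+R_t}\Big)=\sum_{k\ge0}(-1)^kh_k\,\STr\big[(\Hess\Gamma^{\rm int})^{\star k}\big].
\end{equation}
That article points out that the regulator breaks the unitary symmetry, and it leaves open the identification of the non-invariant operators that should appear.

Here we determine these operators and their algebra, without assuming \eqref{eq:split}. The assumption is a serious restriction: as an identity, it holds only when $R_t$ is a multiple of the identity operator (Proposition \ref{prop:split}). Our main result, Theorem \ref{thm:main}, applies to every regulator, for $n\ge2$ matrices of size $N\ge3$.
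\begin{itemize}
\item It classifies the graded linear spaces of polynomial operators that contain the multi-traces and in which the flow closes. The smallest one consists of \emph{all} invariants of the group $G_R$ of unitary conjugations that commute with the regulator.
\item It identifies the algebra of functional renormalization with the algebra of $G_R$-covariants. The Hessians generate this algebra up to a denominator that is independent of the regulator.
\item It shows that the product is unique among all binary operations that reproduce the one-loop amplitudes.
\end{itemize}
When $G_R$ contains every unitary conjugation, the algebra is that of \cite{PS2}. For monotone entrywise regulators, which include the one used there, the rules \eqref{eq:rules} remain valid once certain projections are added to the alphabet. For this class we also treat $n=1$ (Theorem \ref{thm:entry}).

Section \ref{sec:terms} contains the definitions and statements, and Section \ref{sec:proof} proves the two theorems. Appendix \ref{app} deals with \eqref{eq:split}.

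\subsection{Broken unitary symmetry in the flow of matrix models}
Br\'ezin and Zinn-Justin \cite{BZ} proposed to integrate out the rows and columns of a matrix one after another, and Eichhorn and Koslowski \cite{EK} implemented this idea with a regulator. Ordering the entries breaks unitary invariance. Lahoche and Ousmane Samary \cite{LS1} showed, by means of Ward identities, that index-dependent interactions are then generated. Their recent work \cite{LS2} reviews the problem and avoids it by using a background field. To our knowledge, the full space of operators required to close the flow has not been determined before.

\subsection{On closed spaces of operators}
It is easy to see that the invariants of a symmetry group are closed under the flow. The difficulty is the converse. Its closest antecedent is Schrijver's theorem \cite{Sch}, which characterizes algebras of invariant tensors by closure under all contractions. The flow gives much less: it supplies sums of one-loop graphs, and neither individual graphs nor products of operators.

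We first show that these sums nevertheless generate products. A closed space is therefore, apart from linear terms, a \emph{Laplacian algebra} in the sense of Mendes and Radeschi \cite{MR1,MR2}. In general a Laplacian algebra is not the ring of invariants of any group; it corresponds to a manifold submetry, which may be inhomogeneous. The second step excludes this possibility for algebras that contain the multi-traces of at least two matrices of size at least three. It rests on a bracket-generating property of their gradients. The passage from separating orbits to generating all invariants (Lemma \ref{lem:sep}) is due to Mendes and Radeschi.

\section{Terminology and main statement}\label{sec:terms}

\subsection{Operators, Hessians and regulators}
We use the following notation.
\begin{itemize}
\item $\HN$ is the space of Hermitian $N\times N$ matrices. The fields are the tuples $X=(X_1,\dots,X_n)$ in $V=\HN^n$, a Euclidean space of dimension $D=nN^2$ with $\langle X,Y\rangle=\sum_a\Tr(X_aY_a)$. We put $\rho(X)=\langle X,X\rangle$. The size $N$ is fixed; it is the ultraviolet size called $N_\infty$ in \cite{PS2}. The running scale is $e^t$.
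\item $\cP$ is the algebra of real polynomials on $V$, also called \emph{operators}, and $\cP^G$ is the subalgebra of invariants of a compact group $G\subset\mathrm O(V)$. Recall that $\cP^G$ separates the $G$-orbits. A subscript $\C$ denotes complexification, and a subscript $d$ the homogeneous part of degree $d$.
\item Simultaneous unitary conjugation defines a subgroup $\PU\subset\mathrm O(V)$. Its invariants form the algebra $\cT$ of \emph{multi-trace operators}; by \cite{Pro}, $\cT_\C$ is spanned by products of traces of words in the $X_a$.
\item The Hessian $H_f=\Hess f$ of $f\in\cP$ is a field of symmetric endomorphisms of $V$. We extend it linearly to $V_\C=M_N(\C)^n$ and denote its blocks by $\Hess_{ab}f\in\End M_N(\C)$. The trace of an endomorphism of $V_\C$ is denoted by $\STr$, and $\Delta f=\STr H_f$ is the Laplacian.
\end{itemize}

\begin{definition}
A \emph{regulator} is a continuous, piecewise $C^1$ family $R=(R_t)_{t\in\R}$ of positive semidefinite symmetric endomorphisms of $V$ whose \emph{propagator} $C_t=(1+R_t)^{-1}$ satisfies
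\[
\lim_{t\to-\infty}C_t=1,\qquad\lim_{t\to+\infty}C_t=0.
\]
Its \emph{symmetry group} is $G_R=\{g\in\PU: gR_t=R_tg\text{ for all }t\}$.
\end{definition}

Write $\Gamma_t=\rho/2+f$. Corrections to the kinetic term are counted as part of $f$, and wave function factors in the regulator as part of $R_t$. The right-hand side of \eqref{eq:W} is the formal series $\frac12\sum_{k\ge0}(-1)^kF_{k,t}(f)$, where
\begin{equation}\label{eq:F}
F_{k,t}(f)=\STr\big[\dot R_t\,C_t\,(H_fC_t)^k\big].
\end{equation}
Statements involving $\dot R_t=\partial_tR_t$ refer to the times at which it exists. Since $\dot C_t=-C_t\dot R_tC_t$, for $k\ge1$ we have
\begin{equation}\label{eq:int}
\STr\big[(C_tH_f)^k\big]=k\int_t^\infty F_{k,s}(f)\,ds.
\end{equation}

\begin{definition}
A regulator is \emph{entrywise} if it multiplies the entry $(X_c)_{ij}$ by a number $r_{c,t}(i,j)=r_{c,t}(j,i)\ge0$. It is \emph{monotone} if, in addition, $r_{c,t}(i,j)$ is nonincreasing in $i$. Two indices $i,i'$ lie in the same \emph{block} if $r_{c,t}(i,j)=r_{c,t}(i',j)$ for all $c,t,j$. The diagonal projections onto the blocks are denoted by $e_1,\dots,e_m$.
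\end{definition}

\subsection{Theory spaces, covariants and one-loop amplitudes}
To write down $\beta$-functions, one chooses a list of operators, inserts a linear combination of them into \eqref{eq:W}, and expands the result in the same list. The next definition says that nothing is discarded in this process.

\begin{definition}
A \emph{theory space} is a graded linear subspace $\cL\subset\cP$ that contains $\cT$. It is \emph{closed} under the flow of $R$ if $F_{k,t}(f)\in\cL$ for all $f\in\cL$, all $k\ge1$ and all $t$.
\end{definition}

A theory space is not required to be stable under multiplication or under any group.

\begin{definition}
For a closed subgroup $G\subset\PU$, let $\cA^G$ be the space of \emph{covariants}, that is, of polynomial maps $\fa\colon V\to\End M_N(\C)$ with $\fa(gX)=g\,\fa(X)\,g^{-1}$ for all $g\in G$. Then $M_n(\cA^G)$ is the space of $G$-equivariant polynomial maps $V\to\End V_\C$. We denote pointwise composition by $\star$, and often by juxtaposition. Finally, $\sB^G\subset M_n(\cA^G)$ is the $\cP^G_\C$-subalgebra generated by the Hessians of the elements of $\cP^G$.
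\end{definition}

The symbols of \cite{PS2} act on $M_N(\C)$ by
\begin{equation}\label{eq:symbols}
(U\otimes W)(Y)=WYU,\qquad(U\boxtimes W)(Y)=\Tr(WY)\,U.
\end{equation}
Composition gives \eqref{eq:rules}, and the traces of these two endomorphisms are $\Tr U\Tr W$ and $\Tr(UW)$. If $a\ne b$ and the words $U,W$ contain neither $X_a$ nor $X_b$, then
\begin{equation}\label{eq:hess}
\Hess_{ab}\Tr(UX_aWX_b)=U\otimes W,\qquad\Hess_{ab}\big[\Tr(UX_a)\Tr(WX_b)\big]=U\boxtimes W.
\end{equation}
Such compositions of trace-polynomial maps also occur in free analysis \cite{JLS}.

An element $\fa\in M_n(\cA^G)$ is a vertex $\langle Y,\fa(X)Y'\rangle$ with two marked legs $Y,Y'$; here the scalar product is extended bilinearly. Joining $k$ such vertices in a cycle gives the \emph{one-loop amplitude}
\begin{equation}\label{eq:loop}
\Loop(\fa_1,\dots,\fa_k)=\sum_{\mu_1,\dots,\mu_k}\ \prod_{i=1}^k\langle\omega_{\mu_i},\fa_i\,\omega_{\mu_{i+1}}\rangle,\qquad\mu_{k+1}=\mu_1,
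\end{equation}
where $(\omega_\mu)$ is an orthonormal basis of $V$. Each sum over $\mu$ is a ribbon propagator $\delta_{ab}\delta_{il}\delta_{jk}$. For vertices of the form \eqref{eq:symbols}, the amplitude is therefore the effective vertex of the one-loop ribbon graph, as defined in \cite{PS2}.

\subsection{The main result}

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $N\ge3$, and let $R$ be any regulator.
\begin{enumerate}
\item[(a)] The closed theory spaces are exactly the spaces $\cP^G+\Lambda$, where $G$ is a closed subgroup of $G_R$ and $\Lambda$ is a space of linear forms. The theory space determines $G$. In particular, the smallest closed theory space is $\cP^{G_R}$.
\item[(b)] For every such $G$, the algebra $\sB^G$ contains $C_t$ and $\dot R_t$, so the terms \eqref{eq:F} are computed in it. There is a nonzero $\delta\in\cT$, depending only on $n$ and $N$, such that
\[
\delta\cdot M_n(\cA^G)\subset\sB^G\subset M_n(\cA^G).
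\]
\item[(c)] Let $*$ be any binary operation on $M_n(\cA^G)$ such that, for all $\fa,\fb,\fc$,
\[
\STr(\fa*\fb)=\Loop(\fa,\fb),\qquad\STr\big((\fa*\fb)*\fc\big)=\Loop(\fa,\fb,\fc).
\]
Then $*=\star$. This part holds for all $n,N\ge1$ and all closed $G\subset\PU$.
\end{enumerate}
\end{theorem}

By (b), $M_n(\cA^G)$ consists exactly of the polynomial maps $\fa\colon V\to\End V_\C$ with $\delta\fa\in\sB^G$, so it is determined by the flow. We call $M_n(\cA^{G_R},\star)$ the \emph{algebra of functional renormalization of $R$}. Most of the work lies in part (a). Part (c) is short, although it assumes neither bilinearity nor associativity.

\begin{theorem}\label{thm:entry}
Let $n\ge1$ and $N\ge3$, and let $R$ be a monotone entrywise regulator. Then $G_R$ consists of the conjugations by unitaries that commute with $e_1,\dots,e_m$. Moreover:
\begin{enumerate}
\item[(a)] The algebra $\cP_\C^{G_R}$ is generated by the traces of words in the alphabet $\{X_1,\dots,X_n,e_1,\dots,e_m\}$. Over it, $\cA^{G_R}$ is spanned by the elements $U\otimes W$ and $U\boxtimes W$, with $U,W$ words in this alphabet, and the product is \eqref{eq:rules}.
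\item[(b)] If $n\ge3$, then $\sB^{G_R}=M_n(\cA^{G_R})$.
\item[(c)] If $n=1$, the smallest closed theory space is $\{f\in\cP^{G_R}:f(X^{\mathsf T})=f(X)\}$.
\end{enumerate}
\end{theorem}

If there is only one block, then $e_1=1$ and $\cA^{G_R}$ is the algebra $\cA_{n,N}$ of \cite{PS2}, evaluated on $N\times N$ matrices and with multi-traces as scalars. The next statement locates the hypothesis of that article. A bar denotes the Haar average, $\overline p(X)=\int_{\PU}p(gX)\,dg$.

\begin{proposition}\label{prop:split}
Let $n\ge1$ and $N\ge2$, and let $R$ be any regulator. The space $\cT$ is closed if and only if $G_R=\PU$. Furthermore, the following are equivalent:
\begin{enumerate}
\item[(i)] every $R_t$ is a multiple of the identity;
\item[(ii)] there are numbers $h_k(t)$ with $F_{k,t}(f)=h_k(t)\STr H_f^k$ for all $k\ge1$, all $t$ and all $f\in\cT$;
\item[(iii)] there are numbers $h(t)$ with $\overline{F_{2,t}(f)}=h(t)\STr H_f^2$ for all $t$ and all $f$ in the span of $\rho^2$ and $\rho^3$.
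\end{enumerate}
\end{proposition}

Thus, for a non-scalar regulator, \eqref{eq:split} fails as an identity even after orthogonal projection onto the invariants. This does not preclude its use as an approximation.

\begin{example}
Up to wave function factors, the regulator of \cite[App.~A]{PS2} is
\[
r_{c,t}(i,j)=\max\Big\{\frac{e^{2t}}{i^2+j^2}-1,\,0\Big\}.
\]
It is monotone, and for large $t$ it is strictly decreasing in $i$. All blocks are therefore singletons, and $G_R$ is the diagonal torus. For $n\ge2$ and $N\ge3$, the complexification of a closed theory space must contain every product of cyclic monomials $(X_{a_1})_{i_1i_2}(X_{a_2})_{i_2i_3}\cdots(X_{a_k})_{i_ki_1}$. Already in degree two this means $\binom{nN+1}2+n^2\binom N2$ independent couplings, against $n(n+1)$ in $\cT$.
\end{example}

\begin{remark}[On the restrictions]
If $n=1$, or if $n=N=2$, the matrices can be made simultaneously real by a unitary conjugation. Transposition then fixes every multi-trace operator. It also commutes with entrywise regulators, so the transposition-invariant part of $\cP^{G_R}$ is a closed theory space. When $G_R$ is the torus, this space omits $\Im(X_{12}X_{23}X_{31})$ for $n=1$, $N\ge3$, and it omits $\Im[(X_1)_{12}(X_2)_{21}]$ for $n=N=2$. Hence Theorem \ref{thm:main}(a) does not extend verbatim to these cases.

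The factor $\delta$ cannot be dropped in general. For $n=2$, all multi-trace operators of degree at most three are transposition-invariant. Hence the elements of $\sB^{\PU}$ of degree at most one are equivariant under transposition, whereas $X_1\otimes1$ is not.
\end{remark}

\section{The proof of the main statement}\label{sec:proof}

Throughout this section $N\ge3$, except in the proof of Theorem \ref{thm:main}(c).

\subsection{Loops generate products}
Let $\Harm_l$ be the space of harmonic polynomials that are homogeneous of degree $l$. We have $\cP=\bigoplus_{j,l}\rho^j\Harm_l$, and
\[
\Delta(\rho^jp)=2j(2j+2l+D-2)\,\rho^{j-1}p\qquad(p\in\Harm_l).
\]
For fixed degree $d=2j+l$, the numbers $2j(2d-2j+D-2)$ increase strictly with $j$. The summands of degree $d$ are thus distinct eigenspaces of $\rho\Delta$. Consequently, a graded subspace that is stable under $\Delta$ and $\rho\Delta$ has the form
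\begin{equation}\label{eq:harm}
\bigoplus_{j,l}\rho^j\cE_{j,l},\qquad\cE_{j+1,l}\subset\cE_{j,l}\subset\Harm_l.
\end{equation}
A \emph{Laplacian algebra} \cite{MR1} is a graded unital subalgebra of $\cP$ that contains $\rho$ and is stable under $\Delta$. It has the form \eqref{eq:harm} with $\cE_{j,l}$ independent of $j$.

We shall probe the flow with the two multi-trace operators $u=\rho^2/4$ and $v=\rho^3/6$. Let $\Pi$ be the field of endomorphisms $\Pi Y=\langle X,Y\rangle X$, so that $\Pi^2=\rho\Pi$. Then
\begin{equation}\label{eq:uv}
H_u=\rho+2\Pi,\qquad H_u^2=\rho^2+8\rho\Pi,\qquad H_v=\rho^2+4\rho\Pi.
\end{equation}

\begin{lemma}\label{lem:alg}
Let $n\ge1$ and let $\cL$ be a closed theory space. There is a Laplacian algebra $A$ with $\cT\subset A\subset\cL$ and $A_d=\cL_d$ for all $d\ne1$. It contains the quadratic forms $q_t(X)=\langle X,C_tX\rangle$.
\end{lemma}

\begin{proof}
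For fixed $f\in\cL$ and $k$, the polynomials $F_{k,t}(f)$ lie in a finite-dimensional subspace of $\cL$. By \eqref{eq:int}, $\STr[(C_tH_f)^k]\in\cL$. Letting $t\to-\infty$ gives $\STr H_f^k\in\cL$. We polarize this statement for $k\le4$, using that Hessians are symmetric. For all $f,h\in\cL$, it follows that $\cL$ contains
\begin{equation}\label{eq:pol}
\Delta f,\qquad\STr(H_fH_h),\qquad\STr(H_fH_hH_u),\qquad2\STr(H_fH_hH_u^2)+\STr(H_fH_uH_hH_u).
\end{equation}

\emph{Multiplication by $\rho$.} Let $f\in\cL_d$. Euler's identity gives $\STr(H_f\Pi)=\langle X,H_fX\rangle=d(d-1)f$. By \eqref{eq:uv} and \eqref{eq:pol}, $\cL$ contains
\[
\STr(H_fH_u)=\rho\Delta f+2d(d-1)f,\qquad\STr(H_fH_u^2)-\STr(H_fH_v)=4d(d-1)\rho f.
\]
The first expression shows that $\cL$ has the form \eqref{eq:harm}. The second, together with $\rho\in\cL$, shows that $\cE_{j,l}\subset\cE_{j+1,l}$ unless $(j,l)=(0,1)$. With this single exception, therefore, $\cE_{j,l}=\cE_{1,l}$. Define
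\[
A=\bigoplus_{j,l}\rho^j\cE_{1,l}\subset\cL.
\]
This space agrees with $\cL$ in all degrees $d\ne1$ and is stable under $\Delta$. A polynomial $p$ lies in $A$ if and only if $\rho p$ does. Since $\rho\cT\subset\cL$ has no component of degree one, we get $\cT\subset A$.

\emph{Arbitrary products.} Let $f\in A_d$ and $h\in A_e$. To prove that $fh\in A$, we may multiply both factors by powers of $\rho$ and assume $d,e\ge3$. All the expressions below are then homogeneous of degree at least two, so membership in $\cL$ and in $A$ are equivalent. Put
\[
s=\STr(H_fH_h)\in A,\qquad w=\langle H_fX,H_hX\rangle.
\]
The third expression in \eqref{eq:pol} is $\rho s+2w$, so $w\in A$. The fourth is
\[
2(\rho^2s+8\rho w)+\rho^2s+4\rho w+4\langle X,H_fX\rangle\langle X,H_hX\rangle=3\rho^2s+20\rho w+4d(d-1)e(e-1)\,fh.
\]
Hence $fh\in A$.

Finally, $\cL_2=A_2$ contains
\begin{equation}\label{eq:tad}
\STr(C_tH_u)=\rho\STr C_t+2q_t,
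\end{equation}
and so $q_t\in A$.
\end{proof}

\subsection{Two facts on Laplacian algebras}
For a Laplacian algebra $A$, write $X\sim X'$ if $f(X)=f(X')$ for all $f\in A$.

\begin{lemma}\label{lem:ops}
Let $A$ be a Laplacian algebra and $f,h\in A$. Then $A$ contains $\langle\nabla f,\nabla h\rangle$ and $f\circ\nabla h$, and it is stable under the constant-coefficient differential operator $f(\partial)$.
\end{lemma}

\begin{proof}
The first claim follows from $2\langle\nabla f,\nabla h\rangle=\Delta(fh)-f\Delta h-h\Delta f$. For the others, assume that $f$ is homogeneous of degree $d$, and use orthonormal coordinates $x_\mu$. The commutator with $\Delta$ is a derivation of the algebra of differential operators that sends $x_\mu$ to $2\partial_\mu$ and $\partial_\mu$ to $0$. Applied $d$ times to multiplication by $f$, it gives $2^dd!\,f(\partial)$, which therefore preserves $A$. Likewise, the $d$-fold commutator of $f(\partial)$ with multiplication by $h$ is multiplication by $d!\,f\circ\nabla h$. Apply this operator to $1\in A$.
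\end{proof}

The next lemma is a special case of the separation criterion of Mendes and Radeschi \cite{MR2}. We include a proof based on their Stone--Weierstrass argument.

\begin{lemma}\label{lem:sep}
Let $G\subset\mathrm O(V)$ be compact and let $A\subset\cP^G$ be a Laplacian algebra. Let $V^\circ$ be a $G$-invariant open cone whose complement has measure zero. Suppose that $X\in V^\circ$ and $X'\sim X$ imply $X'\in GX$. Then $A=\cP^G$.
\end{lemma}

\begin{proof}
Let $p\in\cP^G$ be homogeneous, let $S$ be the unit sphere, and put $\chi_\nu=\min\{1,\nu\operatorname{dist}(\cdot,V\setminus V^\circ)\}$ for $\nu\in\mathbb N$. The continuous function $\chi_\nu p$ is constant on each $\sim$-class. Indeed, a class that meets $V^\circ$ is a $G$-orbit, and $\chi_\nu$ vanishes on the other classes. By the Stone--Weierstrass theorem, $\chi_\nu p|_S$ is a uniform limit of elements of $A|_S$. Letting $\nu\to\infty$, we see that $p|_S$ lies in the closure of $A|_S$ in $L^2(S)$.

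Write $A=\bigoplus\rho^j\cE_l$ with $\cE_l\subset\Harm_l$. The orthogonal projection of $L^2(S)$ onto $\Harm_l$ maps $A|_S$, and hence its closure, into the finite-dimensional space $\cE_l$. All harmonic components of $p$ thus lie in $A$, and so does $p$.
\end{proof}

\subsection{Generic backgrounds}
Let $n\ge2$. Call $X\in V$ \emph{generic} if, for every ordered pair $a\ne b$, the matrix $X_a$ has simple spectrum and the entries of $Y=X_b$ in an orthonormal eigenbasis of $X_a$ satisfy
\begin{equation}\label{eq:gen}
\Im(Y_{ik}Y_{kj}Y_{ji})\ne0\qquad\text{for all distinct }i,j,k.
\end{equation}
The generic points form an open, $\PU$-invariant cone $V^\circ$. Its complement has measure zero by Fubini's theorem. A generic point has trivial stabilizer in $\PU$, because a unitary commuting with $X_a$ is diagonal, and all off-diagonal entries of $Y$ are nonzero.

Let $E_1,\dots,E_N$ be the spectral projections of $X_a$. They are real polynomials in $X_a$. For $i\ne j$ put $\pi_{ij}(Z)=E_iZE_j+E_jZE_i$. Condition \eqref{eq:gen} says that the complex numbers $Y_{ij}$ and $Y_{ik}Y_{kj}$ are linearly independent over $\R$. Since $N\ge3$, the matrices
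\begin{equation}\label{eq:span}
E_i,\qquad\pi_{ij}(Y),\qquad E_iYE_kYE_j+E_jYE_kYE_i\qquad(i,j,k\text{ distinct})
\end{equation}
span $\HN$ over $\R$.

\begin{lemma}\label{lem:gen}
Let $n\ge2$ and let $X$ be generic.
\begin{enumerate}
\item[(i)] Let $\mathfrak l$ be the Lie algebra of vector fields generated by the gradients $\nabla h$, $h\in\cT$. The values of $\mathfrak l$ at $X$ span $V$.
\item[(ii)] The endomorphisms $H_h(X)$, $h\in\cT$, generate the complex algebra $\End V_\C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use the bracket $[\xi,\eta]=d\eta(\xi)-d\xi(\eta)$. Let $P\partial_b$ denote the vector field whose $b$-th component is $P$ and whose other components vanish. Fix $a\ne b$. Taking gradients of single traces, we find $X_a^p\partial_a$ and $X_b^p\partial_b$, for all $p\ge0$, and $X_b\partial_a+X_a\partial_b$ in $\mathfrak l$. The identities
\[
[X_a\partial_a,\,X_b\partial_a+X_a\partial_b]=X_a\partial_b-X_b\partial_a,\qquad[X_a^p\partial_a,\,X_a\partial_b]=X_a^p\partial_b
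\]
show that $X_a^p\partial_b\in\mathfrak l$ as well.

The fields $X_a^p\partial_b$ and $X_b^p\partial_b$ are tangent to the affine subspace through $X$ in which only $Y=X_b$ varies. Their restrictions generate a Lie algebra $\mathfrak m$ of vector fields on $\HN$. It contains the constant fields $E_i$ and the fields $Y^2$ and $Y^3$. For distinct $i,j,k$ we compute
\begin{align*}
[E_j,[E_i,Y^3]]&=\pi_{ij}(Y),\\
[[E_k,Y^2],Y^2]&=[E_kY+YE_k,\,Y^2]=2YE_kY,\\
[\pi_{ik}(Y),\,YE_kY]&=E_iYE_kY(1-E_k)+\hc,\\
[\pi_{kj}(Y),\,E_iYE_kY(1-E_k)+\hc]&=E_iYE_kYE_j+\hc,
\end{align*}
where all brackets are those of vector fields and $\hc$ is the Hermitian conjugate. Thus $\mathfrak m$ contains all the fields \eqref{eq:span}. The values of $\mathfrak l$ at $X$ therefore span the $b$-th summand of $V$, and $b$ was arbitrary.

(ii) The Hessians of $\Tr(X_aX_b)$, $1\le a,b\le n$, generate the matrix units of $M_n(\C)$. The algebra in question is therefore $M_n(B)$, where $B\subset\End M_N(\C)$ is generated by the blocks of the Hessians. It is closed under adjoints. Write $J_P(Z)=PZ+ZP$, and take $a=1$ and $Y=X_2$. The $(2,2)$-blocks of the Hessians of $\Tr(X_1^pX_2^2)$, $\Tr X_2^3$ and $(\Tr X_2)^2$ show that $B$ contains $J_{E_i}$, $J_Y$ and $1\boxtimes1$. It also contains $J_{E_i}J_{E_j}=\pi_{ij}$ for $i\ne j$.

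Apply $B$ to the unit matrix. We obtain $E_i$, $Y$, $\pi_{ij}(Y)$ and
\[
\pi_{ij}J_Y\pi_{kj}(Y)=E_iYE_kYE_j+E_jYE_kYE_i.
\]
By \eqref{eq:span}, $B(1)=M_N(\C)$. The elements $\beta(1\boxtimes1)\gamma^*$, with $\beta,\gamma\in B$, thus include every endomorphism of rank one. Hence $B=\End M_N(\C)$.
\end{proof}

\begin{proposition}\label{prop:galois}
Let $n\ge2$ and $N\ge3$. Every Laplacian algebra $A$ that contains $\cT$ equals $\cP^G$ for a closed subgroup $G\subset\PU$.
\end{proposition}

\begin{proof}
Let $G$ be the group of those $g\in\PU$ that fix every element of $A$. Let $X$ be generic and $X'\sim X$. Since $\cT$ separates the unitary orbits, $X'=gX$ for some $g\in\PU$. Consider the vector space
\[
I=\{f\circ g-f:f\in A\}.
\]
All its elements vanish at $X$. For $h\in\cT$, the derivation $f\mapsto\langle\nabla h,\nabla f\rangle$ preserves $A$ by Lemma \ref{lem:ops}, and it commutes with $f\mapsto f\circ g$. Hence $I$ is stable under $\mathfrak l$.

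Suppose that $I\ne0$, and choose a nonzero $p\in I$ whose order of vanishing $\kappa\ge1$ at $X$ is minimal. The leading Taylor term of $p$ at $X$ has a nonzero derivative in some direction. By Lemma \ref{lem:gen}(i), that direction is the value at $X$ of some $\xi\in\mathfrak l$. Then $\xi p\in I$ has order exactly $\kappa-1$, a contradiction. So $I=0$, that is, $g\in G$. Lemma \ref{lem:sep} now gives $A=\cP^G$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
(a) Let $G\subset G_R$. If $f\in\cP^G+\Lambda$, then $H_f$ is $G$-equivariant, and $C_t$ and $\dot R_t$ commute with $G$. Thus $F_{k,t}(f)\in\cP^G$, and $\cP^G+\Lambda$ is closed.

Conversely, let $\cL$ be closed and let $A$ be the algebra of Lemma \ref{lem:alg}. By Proposition \ref{prop:galois}, $A=\cP^G$, so $\cL=\cP^G+\cL_1$. Since $q_t\in A$, the group $G$ commutes with every $C_t$, and hence $G\subset G_R$.

A linear form $p$ is $G$-invariant if and only if $\rho p$ is. Therefore $\cL$ determines $\cP^G$, and with it the $G$-orbit of a generic point. As that point has trivial stabilizer in $\PU$, its orbit determines $G$.

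\medskip
(b) A constant symmetric endomorphism $K$ that commutes with $G$ is the Hessian of the invariant $\frac12\langle X,KX\rangle$. This applies to $C_t$ and $\dot R_t$.

By Lemma \ref{lem:gen}(ii), there are products $\fb_1,\dots,\fb_{D^2}$ of Hessians of multi-trace operators whose values at some generic point form a basis of $\End V_\C$. Put
\[
\Theta_{ij}=\STr(\fb_i\fb_j)\in\cT,\qquad\delta=\det\Theta\in\cT.
\]
The trace form on $\End V_\C$ is nondegenerate. So $\delta\ne0$, and the $\fb_i$ form a basis at each point where $\delta$ does not vanish. At such points Cramer's rule gives, for $\fa\in M_n(\cA^G)$,
\[
\delta\,\fa=\sum_{i,j}\operatorname{adj}(\Theta)_{ij}\,\STr(\fb_j\fa)\,\fb_i.
\]
Both sides are polynomial, so the identity holds everywhere. Its coefficients lie in $\cP_\C^G$, whence $\delta\fa\in\sB^G$. The choice of $\delta$ involved neither $G$ nor $R$.

\medskip
(c) By \eqref{eq:loop}, $\Loop(\fa_1,\dots,\fa_k)=\STr(\fa_1\star\dots\star\fa_k)$. The two hypotheses give
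\[
\STr\big((\fa*\fb)\star\fc\big)=\Loop(\fa*\fb,\fc)=\STr\big((\fa*\fb)*\fc\big)=\Loop(\fa,\fb,\fc)=\STr(\fa\star\fb\star\fc).
\]
Thus $\mathfrak z=\fa*\fb-\fa\star\fb$ satisfies $\STr(\mathfrak z\star\fc)=0$ for all $\fc$. The pointwise adjoint $\mathfrak z^*$ is again polynomial and equivariant. Taking $\fc=\mathfrak z^*$ gives $\mathfrak z=0$.\qed

\subsection{Proof of Theorem \ref{thm:entry}}
Let $K_{c,t}$ be the diagonal matrix with entries $\sum_j(1+r_{c,t}(i,j))^{-1}$, $i=1,\dots,N$. The only nonzero block of $\Hess\Tr X_c^3$ is $3(X_c\otimes1+1\otimes X_c)$, so
\begin{equation}\label{eq:K}
\STr\big(C_t\Hess\Tr X_c^3\big)=6\Tr(K_{c,t}X_c).
\end{equation}
By monotonicity, any two rows of $r_{c,t}$ are entrywise comparable. Two diagonal entries of $K_{c,t}$ therefore agree only if the corresponding rows agree. Hence some real linear combination $K$ of the $K_{c,t}$ has the form $K=\sum_\alpha\lambda_\alpha e_\alpha$ with distinct $\lambda_\alpha$.

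Every element of $G_R$ fixes the polynomials \eqref{eq:K}. It is thus the conjugation by a unitary that commutes with $K$, and so with each $e_\alpha$. Conversely, $r_{c,t}$ is constant on every product of two blocks. Each diagonal block of $R_t$ is then a linear combination of the $e_\alpha\otimes e_\beta$, which commute with such conjugations. This identifies $G_R$.

\medskip
(a) We use the theorem of Le Bruyn and Procesi \cite{LP}: on the representation space of a quiver with dimension vector $(N_\alpha)$, the invariants of $\prod_\alpha\mathrm{GL}(N_\alpha,\C)$ are generated by the traces along oriented cycles. Take one vertex for each block and, for each matrix, one arrow for each ordered pair of vertices. Unitary and Hermitian matrices are Zariski dense in their complexifications. Thus the complex $G_R$-invariants of any number of Hermitian matrices are generated by the traces of words in those matrices and the $e_\alpha$. This proves the first claim.

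For the second, associate to $\fa\in\cA^{G_R}$ the invariant $\Tr[Y\,\fa(X)(Y')]$ of $n+2$ matrices, which is bilinear in $(Y,Y')$. It is a $\cP_\C^{G_R}$-linear combination of terms $\Tr(YWY'U)$ and $\Tr(YU)\Tr(WY')$. By \eqref{eq:symbols}, these correspond to $U\otimes W$ and $U\boxtimes W$, and they compose according to \eqref{eq:rules}.

\medskip
(b) As in Lemma \ref{lem:gen}(ii), $\sB^{G_R}=M_n(B)$, where $B$ contains all blocks of Hessians of elements of $\cP_\C^{G_R}$. Let $Z$ be a letter of the enlarged alphabet. Since $n\ge3$, there are $a\ne b$ such that neither $X_a$ nor $X_b$ is $Z$. By \eqref{eq:hess}, $B$ contains $Z\otimes1$, $1\otimes Z$ and $1\boxtimes1$. Taking products, it contains every $U\otimes W$, and also
\[
U\boxtimes W=(1\otimes U)\star(1\boxtimes1)\star(1\otimes W).
\]
Now apply (a).

\medskip
(c) Let $\widetilde G\subset\mathrm O(V)$ be the compact group generated by $G_R$ and transposition. It fixes $\cT$ pointwise and commutes with $R_t$, so $\cP^{\widetilde G}$ is a closed theory space. Let $\cL\subset\cP^{\widetilde G}$ be the intersection of all closed theory spaces, which is itself closed, and let $A\subset\cL$ be given by Lemma \ref{lem:alg}. It suffices to verify the hypothesis of Lemma \ref{lem:sep} for $A$ and $\widetilde G$. If there is only one block, then $\cP^{\widetilde G}=\cT$ and there is nothing to prove. So we assume that $K$ is not scalar.

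\emph{A family of invariants.} By Lemma \ref{lem:ops}, $A$ is stable under $q_t(\partial)$, which is the map $f\mapsto\STr(C_tH_f)$. By \eqref{eq:K}, $\Tr(KX)\in A$. Pairing its gradient with the gradients of the $\Tr X^p$ shows that $\Tr(K\psi(X))\in A$ for every real polynomial $\psi$. Since $\det\in\cT$, Lemma \ref{lem:ops} gives
\[
\Phi_{\varphi,\psi}(X):=\det\big(\varphi(X)+\nabla\Tr(K\psi(X))\big)\in A
\]
for all real polynomials $\varphi,\psi$. Suppose that $X=\Omega\diag(x_i)\Omega^*$, with $\Omega$ unitary and $x_1<\dots<x_N$, and put $M=\Omega^*K\Omega$. Let $\psi[x,y]$ be the divided difference of $\psi$, with $\psi[x,x]=\psi'(x)$, and let $M^\psi$ be the matrix with entries $\psi[x_i,x_j]M_{ij}$. Differentiating monomials shows that $\nabla\Tr(K\psi(X))=\Omega M^\psi\Omega^*$. Hence
\begin{equation}\label{eq:Phi}
\Phi_{\varphi,\psi}(X)=\det\big(\diag(\varphi(x_i))+M^\psi\big).
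\end{equation}

\emph{The generic set.} The entries of $M$ are real-analytic functions of $\Omega\in\mathrm U(N)$, and permuting the columns of $\Omega$ permutes their indices. As $K$ is not scalar, all off-diagonal entries of $M$ are nonzero for almost every $\Omega$. For the products $\tau_{ijk}=M_{ij}M_{jk}M_{ki}$ with distinct indices, there are likewise two possibilities:
\begin{itemize}
\item \textsc{Case I:} all $\tau_{ijk}$ are real for every $\Omega$;
\item \textsc{Case II:} for almost every $\Omega$, no $\tau_{ijk}$ is real.
\end{itemize}
Let $V^\circ$ now denote the set of those $X$ with simple spectrum for which all off-diagonal $M_{ij}$ are nonzero and, in Case II, no $\tau_{ijk}$ is real. It is an open cone whose complement has measure zero. It is $\widetilde G$-invariant, because $G_R$ leaves $M$ unchanged and transposition replaces $M$ by its complex conjugate $\overline M$.

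\emph{Separation.} We recover $M$ from principal minors, in the spirit of \cite{Loe}. Let $X\in V^\circ$ and $X'\sim X$. The two matrices have the same spectrum; define $\Omega'$ and $M'$ from $X'$ as above. In \eqref{eq:Phi} the values $\varphi(x_i)$ are arbitrary. So $M^\psi$ and $M'^{\,\psi}$ have the same principal minors for every $\psi$.

For $\psi(x)=x$, the minors of order at most three show that $M$ and $M'$ have the same $M_{ii}$, $|M_{ij}|$ and $\Re\tau_{ijk}$. Given distinct $i,j,k,l$, choose $\psi$ with
\[
\psi(x_i)=\psi(x_k)=1,\qquad\psi(x_j)=\psi(x_l)=0,
\]
and with $\psi'=0$ at these four points. The corresponding minor of order four is $|M^\psi_{ij}M^\psi_{kl}-M^\psi_{il}M^\psi_{kj}|^2$, and the four divided differences occurring in it are nonzero. Hence $\Re(M_{ij}M_{jk}M_{kl}M_{li})$ is also the same for $M$ and $M'$.

Change the phases of the columns of $\Omega$ and $\Omega'$ so that $M_{1j}=M'_{1j}>0$ for $j\ge2$. For distinct $i,j\ge2$, the triangle $1ij$ gives $\Re M'_{ij}=\Re M_{ij}$. Thus $\Im M'_{ij}=\sigma_{ij}\Im M_{ij}$, with signs $\sigma_{ij}=\sigma_{ji}$. In Case I the matrix $M$ is real, so $M'=M$. In Case II these imaginary parts are all nonzero, and the quadrangle $1ijk$ gives $\sigma_{ij}=\sigma_{jk}$ for distinct $i,j,k\ge2$. All the signs then coincide, so $M'=M$ or $M'=\overline M$.

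After transposing $X'$ if necessary, we have $M'=M$. The unitary $\Omega'\Omega^*$ then commutes with $K$ and conjugates $X$ to $X'$. Thus $X'\in\widetilde GX$, as required.\qed

\section{Conclusion}
For $n\ge2$ and $N\ge3$, the group $G_R$ determines both the operators needed to close Wetterich's equation and the algebra in which the equation is expanded. The algebra of \cite{PS2} is the case of unbroken symmetry. For monotone entrywise regulators its four rules carry over, with the block projections of the regulator as additional letters.

These results concern linear spaces of polynomial operators at fixed matrix size. They do not say that a single trajectory spans the whole space, and they are compatible with the nonlinear Ward identities of \cite{LS1}. We have not classified closed theory spaces for $N=2$, and for $n=1$ we have found the smallest one only for monotone entrywise regulators. The large-$N$ power counting of the additional operators is also left open.

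\appendix
\section{On the splitting hypothesis}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:split}]
If $G_R=\PU$, then $F_{k,t}$ maps invariants to invariants. Conversely, if $\cT$ is closed, then \eqref{eq:int} and \eqref{eq:tad} show that $q_t\in\cT$ for all $t$. This means that $G_R=\PU$.

If $R_t=r_t\cdot1$, then (ii) holds with $h_k=\dot r_t/(1+r_t)^{k+1}$. Clearly (ii) implies (iii). Assume (iii), fix $t$ and write $C=C_t$. Integrating as in \eqref{eq:int} and polarizing, we obtain a number $\lambda$ such that
\[
\overline{\STr(C\fa\,C\fb)}=\lambda\STr(\fa\fb)
\]
for $\fa,\fb\in\{H_u,H_v\}$. Both sides are $\cT$-bilinear. By \eqref{eq:uv}, the identity therefore extends to $2\rho\Pi=H_v-\rho H_u$ and to $\rho^2\cdot1=2\rho H_u-H_v$. After cancelling powers of $\rho$, it yields
\[
\overline{\langle X,CX\rangle^2}=\lambda\rho^2,\qquad\overline{\langle CX,CX\rangle}=\lambda\rho.
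\]
The polynomial $\rho\,\langle CX,CX\rangle-\langle X,CX\rangle^2$ thus has Haar average zero. It is nonnegative by the Cauchy--Schwarz inequality, so it vanishes identically. Every nonzero $X$ is then an eigenvector of $C$. Hence $C$ and $R_t$ are scalar.
\end{proof}

\begin{example}
The planar limit does not restore the splitting of the Haar average. Take $n=1$ and an entrywise propagator $C=\sum_{i,j}c_{ij}\,e_j\otimes e_i$, where the $e_i$ have rank one. For $f=\frac13\Tr X^3$ we have $H_f=X\otimes1+1\otimes X$, and \eqref{eq:rules} gives
\[
\STr\big[(C\star H_f)^{\star2}\big]=2\sum_{i,j,k}c_{ij}c_{kj}\Tr(e_iXe_kX)+2\sum_{i,j}c_{ij}^2\Tr(e_iX)\Tr(e_jX).
\]
At $X=1$, the ratio of the Haar average of this expression to $\STr H_f^2$ is $N^{-2}\sum_{i,j}c_{ij}^2$. For traceless $X\ne0$ one has $\overline{X_{ij}X_{kl}}=(\delta_{il}\delta_{jk}-\delta_{ij}\delta_{kl}/N)\Tr X^2/(N^2-1)$, and the ratio is
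\[
\frac1{N(N^2-1)}\Big[\sum_j\Big(\sum_ic_{ij}\Big)^2+\sum_ic_{ii}^2-\frac2N\sum_{i,j}c_{ij}^2\Big].
\]
Let $c_{ij}=c(i/N,j/N)$, with $c$ continuous and symmetric on $[0,1]^2$. As $N\to\infty$, the two ratios tend to $\iint c^2$ and $\int\big(\int c(x,y)\,dx\big)^2dy$, respectively. These limits are equal only if $c$ is constant.
\end{example}

\end{document}
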